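# The Use of Delaunay Zone Boundaries for Measuring Spatial Segregation and Association in an Unobserved Habitat with No Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceyhan and Priebe (2005) modelled segregation and association by emptying or filling the corners of the Delaunay triangles of one class, and tested these patterns against uniformity of the other class. In practice both classes also respond to an unobserved habitat, which can imitate either pattern. In this article we take a Poisson version of their model and multiply the two intensities by unknown measurable functions, assumed only to be bounded above and away from zero. The strength of the interaction can still be estimated at a polynomial rate, with asymptotically valid tests and confidence sets. With about $m$ points in the first class and $n\ge m$ in the second, the error in the plane is of order at most $\max\{n^{-1/3},(nm)^{-1/4}\}$, which is minimax optimal for $n\ge m^3$. For interaction zones of fixed shape, the minimax rate is $n^{-1/4}$ for a disc and no better for any zone of finite perimeter, both up to a logarithm. It is only logarithmic for a convex polygon. We prove the corresponding results in $\mathbb R^d$ for all $d\ge2$.

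## 1 Introduction

Let $d\ge2$ and $A>1$. A *habitat* is a pair $(f,g)$ of measurable functions from $\mathbb R^d$ to $[1/A,A]$. Let $W$ be a cube of volume $m$, let $\lambda\ge1$, and put $n=\lambda m$. The class $\mathcal Y$ is a Poisson process on $\mathbb R^d$ with intensity $g$. Given $\mathcal Y$, the class $\mathcal X$ is a Poisson process on $W$ with intensity
$$\lambda f(x)\,\rho^{N(x,\mathcal Y)},\qquad \rho\in[0,A],\quad 0^0:=1. \tag{1}$$
The function $N$ is known, while $f$, $g$ and the *strength* $\rho$ are unknown. One realization of $(\mathcal X,\mathcal Y)$ is observed. There is segregation if $\rho<1$ and association if $\rho>1$.

We consider two choices of $N$.

- **Delaunay zones.** Fix $t\in(1/(d+1),1)$. Let $b(x)$ be the largest barycentric coordinate of $x$ in the Delaunay simplex of $\mathcal Y$ containing it, and put $N=\mathbf 1\{b(x)>t\}$.
- **Fixed zones.** Put $N=\sum_{y\in\mathcal Y}w(x-y)$, where $w=\mathbf 1_Z$ for a bounded measurable set $Z$ of positive volume.

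In the plane, Delaunay zones with $f=g=1$, $\rho=0$ and $t=1-2\varepsilon/\sqrt3$ give the Poisson version of the alternative $H^S_\varepsilon$ of Ceyhan and Priebe (2005).

The habitat may vary at the scale of the zones and at every finer scale. It may also change with $m$ and $n$. Our bounds are uniform over habitats, so they cover random habitats as well. The *minimax error* is
$$R:=\inf\Bigl\{r>0:\ \text{some estimator satisfies }\sup_{\rho,f,g}P(|\hat\rho-\rho|>r)\le\tfrac14\Bigr\}.$$
We prove the following bounds, up to constants, for large $m$ and all $n\ge m$.

| Zones | Lower bound for $R$ | Upper bound for $R$ |
|---|---|---|
| Delaunay | $m^{-\frac1{2d}}n^{-\frac{d-1}{2d}}$ | $\max\{m^{-\frac1{2d}}n^{-\frac{d-1}{2d}},\ n^{-\frac d{2d+2}}\}$ |
| Smooth, positively curved convex body | $n^{-\frac{d-1}{2d}}(\log n)^{-1/d}$ | $n^{-\frac{d-1}{2d}}$ |
| Any fixed zone of finite perimeter | $n^{-\frac{d-1}{2d}}(\log n)^{-1/d}$ | $o(1)$ |
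| Unit cube | $(\log n)^{-d-1}$ | $(\log n)^{-d}$ |

Thus a sharp-edged interaction can be separated from an arbitrarily rough habitat, at a cost set by the geometry of the edge. Delaunay zones have flat faces, yet they allow a faster rate than every fixed zone of finite perimeter when $\log n=o(\sqrt m)$. The two Delaunay bounds agree when $n\ge m^{d+1}$. For smaller $n$ we do not determine the exact rate.

We write $a\lesssim b$ for $a\le Cb$. Constants depend only on $d$, $A$, the zone, and the auxiliary choices $\kappa,\chi,L$ made below. Throughout, $m$ is larger and the bandwidth $h$ is smaller than such a constant. We use $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$.

## 2 A Class of Boundary Statistics and the Corresponding Estimators

The statistics compare the number of $\mathcal X$ points just inside the zones with the number just outside. Sections 2 to 4 concern Delaunay zones.

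Fix a bounded function $\kappa$ supported on $[-1,1]$, with $\kappa=1$ on $(0,1]$ and $\int s^j\kappa(s)\,ds=0$ for all integers $0\le j<d/2$. A suitable polynomial on $[-1,0]$ achieves this, and in the plane the constant $-1$ will do. Put $\kappa_h(s)=\kappa(s/h)/h$. By Taylor's formula,
$$|\hat\kappa_h(\eta)|\lesssim|h\eta|^\sigma\qquad\text{for }0\le\sigma\le d/2. \tag{2}$$

For an ordered simplex $\mathsf y=(y_0,\dots,y_d)$, let $D(\mathsf y)$ be its open circumball and $b_i(x;\mathsf y)$ the barycentric coordinates of $x$. Let $\mathcal O$ be the open set of nondegenerate simplices with circumradius below $1/2$, with $b_0(0;\mathsf y)>0$, and with $0<b_i(0;\mathsf y)<t$ for $i\ge1$. Fix a smooth $\chi\ge0$, compactly supported in $\mathcal O$ and positive at some $\mathsf y^*$ with $b_0(0;\mathsf y^*)=t$. This is possible because $t>1/(d+1)$. Define
$$K_h(x,\mathsf y)=\chi(\mathsf y-x)\,\kappa_h\Bigl(\log\frac{b_0(x;\mathsf y)}t\Bigr),\qquad \omega(x)=\sum_{\mathsf y}K_h(x,\mathsf y),$$
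where the sum runs over the ordered Delaunay simplices of $\mathcal Y$.

Only orderings of the simplex containing $x$ contribute, so $|\omega|\lesssim1/h$. In each nonzero term, $N(x,\mathcal Y)=1$ if and only if $b_0(x;\mathsf y)>t$.

Let $W^-$ be the set of points at distance at least $L$ from the complement of $W$, with $L=1$ for now. Put
$$U_1=\frac1n\sum_{x\in\mathcal X\cap W^-,\ N=1}\omega(x),\qquad U_0=-\frac1n\sum_{x\in\mathcal X\cap W^-,\ N=0}\omega(x),\qquad \hat\rho=\frac{U_1}{U_0},$$
with $\hat\rho=1$ if $U_0=0$. The estimator uses only points in $W$. It involves neither $A$ nor an estimate of the habitat. By (1),
$$\mathbf E[U_1\mid\mathcal Y]=\rho M_1,\qquad \mathbf E[U_0\mid\mathcal Y]=M_1-M, \tag{3}$$
where
$$M=\frac1m\int_{W^-}f\omega,\qquad M_1=\frac1m\int_{W^-\cap\{N=1\}}f\omega.$$
The quantity $M$ is the apparent jump across the zone boundaries that the habitat alone produces.

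**Proposition 1:** Suppose that random variables satisfying (3) also satisfy
$$\mathbf EM^2+\sum_{i=0,1}\mathbf E\,\mathbf{Var}[U_i\mid\mathcal Y]\lesssim r^2,\qquad P(M_1<c)\lesssim 1/m$$
for a constant $c>0$. Then $P(|\hat\rho-\rho|>zr)\lesssim z^{-2}+m^{-1}+r^2$ for all $z>0$.

**Proof:** The conditional means of $U_1-\rho U_0$ and $U_0-M_1$ are $\rho M$ and $-M$. Both variables therefore have second moment $O(r^2)$. In particular $P(U_0<c/2)\lesssim m^{-1}+r^2$. Now apply Chebyshev's inequality to the numerator of $\hat\rho-\rho=(U_1-\rho U_0)/U_0$. $\blacksquare$

We need two moment formulas. Let $J(\mathsf y)$ be bounded, and let it vanish unless the simplex meets $W^-$ and has circumradius below $1/2$. Such $\mathsf y$ form a set of measure $O(m)$. Put $\Sigma_J=m^{-1}\sum_{\mathsf y}J(\mathsf y)$, summed over ordered Delaunay simplices. Then
$$\mathbf E\Sigma_J=\frac1m\int J(\mathsf y)\,e^{-\int_{D(\mathsf y)}g}\prod_{i=0}^dg(y_i)\,d\mathsf y,\qquad \mathbf{Var}\,\Sigma_J\lesssim\frac1{m^2}\int J^2\,d\mathsf y. \tag{4}$$

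The first formula is the multivariate Mecke equation (Last and Penrose (2017), Chapter 4). For the second, group the terms by the unit lattice cube $Q$ containing $y_1$. A group depends only on the $\nu$ points of $\mathcal Y$ within distance 1 of $Q$, so it is independent of all but boundedly many others. Its square is at most $\nu^{d+1}\sum_{y_1\in Q}J(\mathsf y)^2$. By the Mecke equation, this has mean $\lesssim\int_{y_1\in Q}J^2$.

**Proposition 2:** We have $\mathbf E\,\mathbf{Var}[U_i\mid\mathcal Y]\lesssim1/(nh)$ and $\mathbf E\bigl(m^{-1}\int_{W^-}|\omega|\bigr)^2\lesssim1$. Moreover, $P(M_1<c)\lesssim1/m$ for some constant $c>0$.

**Proof:** For fixed $\mathsf y$, the function $K_h(\cdot,\mathsf y)$ is supported in a slab of width $O(h)$ within the simplex. Hence $\int|K_h|\,dx\lesssim1$ and $\int K_h^2\,dx\lesssim1/h$. Since $\mathbf{Var}[U_i\mid\mathcal Y]\lesssim\lambda n^{-2}\int_{W^-}\omega^2$, the first two claims follow from (4).

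Next, $M_1=\Sigma_J$ with $J(\mathsf y)=\int_{W^-\cap\{b_0>t\}}fK_h\,dx$, and $0\le J\lesssim1$. If $\mathsf y$ is within a small fixed distance of a translate of $\mathsf y^*$ lying well inside $W^-$, then $K_h\gtrsim1/h$ on a part of the slab of volume $\gtrsim h$. So $J\gtrsim1$ on a set of measure $\gtrsim m$. By (4), $\mathbf EM_1\gtrsim1$ and $\mathbf{Var}\,M_1\lesssim1/m$. $\blacksquare$

## 3 Null Distribution of the Boundary Statistic

The null hypothesis is
$$H_0:\ \rho=1,\quad (f,g)\text{ an arbitrary habitat}.$$
It contains complete spatial randomness ($f=g=1$) and random labeling of an inhomogeneous Poisson pattern ($f=g$). It also contains models in which the classes prefer opposite parts of the habitat.

For uniform data, affine invariance makes barycentric coordinates uniform in every simplex. This fails in a general habitat. The next theorem shows that they still have no jump, with a bound that is the same for all habitats.

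**Theorem 1:** (Habitat Invariance) For every habitat,
$$|\mathbf EM|\lesssim h^{d/2},\qquad \mathbf{Var}\,M\lesssim h^{d-1}/m.$$

**Proof:** See Appendix. $\blacksquare$

The reason is that $b_0(x;\mathsf y)$ is the ratio of the heights of $x$ and $y_0$ above the face opposite $y_0$. Given that face, the intensities at $x$ and $y_0$ enter only through weighted projections on its normal. The normal is random, and projection in a random direction smooths a function. We gain $(d-1)/2$ derivatives from $f$ and another half from $g$.

Put
$$h_*=\min\{n^{-1/(d+1)},\lambda^{-1/d}\},\qquad r_*=(nh_*)^{-1/2}=\max\bigl\{n^{-\frac d{2d+2}},\ m^{-\frac1{2d}}n^{-\frac{d-1}{2d}}\bigr\}.$$
For $h\le h_*$, Theorem 1 gives
$$nh\,\mathbf EM^2\lesssim nh^{d+1}+\lambda h^d\lesssim(h/h_*)^d. \tag{5}$$

For $x\in W^-$, let $\gamma_\rho(x)=\omega(x)/n$ if $N=1$ and $\gamma_\rho(x)=\rho\,\omega(x)/n$ if $N=0$. Define the test statistic
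$$S(\rho)=\frac{U_1-\rho U_0}{\bigl(\sum_{x\in\mathcal X\cap W^-}\gamma_\rho(x)^2\bigr)^{1/2}},\qquad 0/0:=0.$$

**Theorem 2:** (Asymptotic Normality) Let $m\to\infty$, $h/h_*\to0$ and $nh\to\infty$. At the true value of $\rho$, the statistic $S(\rho)$ converges in law to $\mathcal N(0,1)$, uniformly over habitats and over $\rho\in[1/A,A]$.

**Proof:** Take any sequence of habitats and strengths. Given $\mathcal Y$, the numerator is the Poisson sum $\sum\gamma_\rho(x)$. Call its conditional variance $\sigma^2$.

Where $N=1$, all terms of $\omega$ are nonnegative and $\kappa_h^2=\kappa_h/h$. Hence $\sigma^2\ge\rho M_1'/(nh)$, where $M_1'$ is $M_1$ with $\chi^2$ in place of $\chi$. By Proposition 2, $\sigma^2\gtrsim1/(nh)$ with probability tending to one. Since $|\gamma_\rho|\lesssim1/(nh)$, we get $\sup|\gamma_\rho|/\sigma\to0$ in probability.

Expanding the characteristic function of the Poisson sum now shows that $(U_1-\rho U_0-\rho M)/\sigma$ is asymptotically standard normal. The squared denominator of $S(\rho)$ has conditional mean $\sigma^2$ and conditional variance at most $\sigma^2\sup\gamma_\rho^2$, so its ratio to $\sigma^2$ tends to one in probability. Finally, $M/\sigma\to0$ in probability by (5). $\blacksquare$

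Let $z_\alpha$ be the upper $\alpha$ quantile of $\mathcal N(0,1)$. We reject $H_0$ in favor of segregation when $S(1)<-z_\alpha$, and in favor of association when $S(1)>z_\alpha$. Each test has asymptotic level $\alpha$, uniformly over habitats. Likewise $\{\rho:|S(\rho)|\le z_{\alpha/2}\}$ is a confidence set with asymptotic coverage $1-\alpha$, uniformly over habitats and $\rho\in[1/A,A]$.

## 4 Alternatives: Segregation and Association

The habitat remains arbitrary under the alternatives. In particular, it may favor association while the interaction produces segregation.

**Theorem 3:** (Rate and Consistency) For Delaunay zones, the following hold uniformly over habitats and $\rho\in[0,A]$.

(i) With $h=h_*$, we have $P(|\hat\rho-\rho|>zr_*)\lesssim z^{-2}+m^{-2/3}$ for all $z>0$. Hence $R\lesssim r_*$.

(ii) Let $m$ and $h$ be as in Theorem 2. If $\sqrt{nh}\,(\rho-1)\to\pm\infty$, then $S(1)\to\pm\infty$ in probability, with the same sign.

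**Proof:** By (5) and Proposition 2, Proposition 1 applies with $r=(nh)^{-1/2}$ whenever $h\le h_*$. Since $r_*^2\le m^{-2/3}$, this gives (i).

For (ii), the proof of Proposition 1 gives $U_1-U_0=(\rho-1)U_0+O_P(r)$, and $U_0\ge c/2$ with probability tending to one. On that event the denominator of $S(1)$ is positive. It is $O_P(r)$ by Proposition 2. $\blacksquare$

**Theorem 4:** (Optimality) For Delaunay zones, $R\gtrsim m^{-1/(2d)}n^{-(d-1)/(2d)}$. Consequently $\hat\rho$ attains the minimax rate when $n\ge m^{d+1}$.

**Proof:** See Appendix. $\blacksquare$

**Remark 1:** The association alternative $H^A_\varepsilon$ of Ceyhan and Priebe confines $\mathcal X$ to the zones. It is the case $\rho=0$ of the model with $1-N$ in place of $N$. Theorems 1 to 4 hold for that model, with the same proofs and with $\kappa(-s)$ in place of $\kappa(s)$.

**Remark 2:** Let $d=2$, and allow a gradual response in addition to the jump. That is, multiply (1) by $q(b(x))$, where $q:[0,1]\to[1/A,A]$ is unknown and $A$-Lipschitz. In this larger model the minimax error has exact order $r_*=\max\{n^{-1/3},(nm)^{-1/4}\}$ for all $n\ge m$.

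For the upper bound, note that $q(b(x))=q(t)+O(h)$ wherever $\omega(x)\ne0$. So $M$ becomes $q(t)M+O(h)\,m^{-1}\int_{W^-}|\omega|$, while $M_1$ and the conditional variances change by bounded factors. Propositions 1 and 2 apply as before.

For the lower bound, Theorem 4 gives $(nm)^{-1/4}$. Next take $f=g=1$. Compare $\rho=1$, $q=1$ with $\rho=1+\delta$ and a continuous $q$ that falls linearly from $1$ to $1/\rho$ on $[t,t+\delta]$ and is constant on either side. The intensities differ by $O(\lambda\delta)$ on a fraction $O(\delta)$ of each triangle. The squared Hellinger distance is thus $O(n\delta^3)$, and Lemma 2 of the Appendix gives $n^{-1/3}$.

## 5 Extension to Zones of Fixed Shape

Now let $N=\sum_y\mathbf 1_Z(x-y)$. Fix a ball $B_L$ about the origin whose radius $L\ge1$ is large compared with $Z$. Call a bounded measurable real function $k$ *admissible* if it vanishes outside $B_L$, is nonnegative on $Z$, and satisfies $\int_Zk=1$. Summing over $x\in\mathcal X\cap W^-$ and $y\in\mathcal Y$, put
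$$U_1=\frac1n\sum_{x-y\in Z}k(x-y),\qquad U_0=-\frac1n\sum_{x-y\notin Z}k(x-y),\qquad\hat\rho=\frac{U_1}{U_0}.$$

**Theorem 5:** For every admissible $k$, the conclusion of Proposition 1 holds with $r=\|\hat k\|_\infty+n^{-1/2}\|k\|_2$ and with constants independent of $k$. Consequently:

(i) For every fixed zone, $R\to0$ as $m\to\infty$.

(ii) If $Z$ is a convex body with $C^\infty$ boundary of positive Gaussian curvature, then $R\lesssim n^{-(d-1)/(2d)}$.

(iii) If $Z=[0,1]^d$, then $R\lesssim(\log n)^{-d}$.

**Proof:** See Appendix. $\blacksquare$

For the lower bound we allow any bounded measurable $w\ge0$ supported in $B_L$ in place of $\mathbf 1_Z$. Put
$$\|a\|_*=\int(1+|\xi|/n)^2\,|\hat a(\xi)|\,d\xi.$$
The weight is submultiplicative, so $\|aa'\|_*\le\|a\|_*\|a'\|_*$. Recall that $Z$ has *finite perimeter* if $|Z\,\triangle\,(Z+z)|\le C|z|$ for all $z$. Every convex body has this property.

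**Theorem 6:** (Confounding) If $a$ is real, continuous and supported in $B_L$, and $\Lambda\ge\max\{1,\|a\|_*\}$, then
$$R\gtrsim\min\Bigl\{\frac1{\Lambda\log n},\ \frac1{\sqrt n\,\|w-a\|_2}\Bigr\}. \tag{6}$$
Consequently:

(i) If $Z$ has finite perimeter, then $R\gtrsim n^{-(d-1)/(2d)}(\log n)^{-1/d}$.

(ii) If $Z$ is a convex polytope, written as an intersection of $p$ slabs, then $R\gtrsim(\log n)^{-p-1}$.

(iii) If $w$ is $C^\infty$, then $R\gtrsim1/\log n$.

**Proof:** See Appendix. $\blacksquare$

### 5.1 Discussion

The domination number tests of Ceyhan and Priebe (2005) and Ceyhan (2009) are calibrated under uniformity, and the first of these papers notes that this null hypothesis is restrictive. Random shift tests (Lotwick and Silverman (1982), Mrkvička et al. (2019)) test independence under stationarity, so a shared habitat violates their null hypothesis.

The difficulty of separating interaction from heterogeneity goes back to Bartlett (1964). The usual remedies are to model or smooth the intensities (Baddeley et al. (2000)), or to assume that their unknown part is common to all classes (Hessellund et al. (2022)).

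Tests valid for arbitrary rates or sampling distributions appear in Amarasingham et al. (2006) and Hutter (2022). Theorem 5.2 of arXiv:2612.26908 gives tests on the line that are valid under every Cox law and consistent against each suitably ergodic non-Cox law. Those results decide whether heterogeneity alone can explain the data. The results above measure the interaction when both effects are present, uniformly over the heterogeneity. We know of no earlier rates of this kind without smoothness.

Several ingredients are borrowed.

- Comparing the two sides of a threshold is the regression discontinuity idea (Hahn et al. (2001); for densities, McCrary (2008)). There, continuity of the background is assumed. Here a uniform version of it is derived from the geometry.
- Lemma 1(i) below is the classical Sobolev estimate for the Radon transform (Natterer (1986)). Lemma 1(ii) is in the spirit of velocity averaging (Golse et al. (1988)).
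- The bias bound in Theorem 5(ii) uses the mechanism behind the regularity of distance measures in Mattila and Sjölin (1999).
- The contrast between balls and cubes parallels the one in discrepancy theory (Beck and Chen (1987)).
- The Gaussian tilt in the proof of Theorem 6 is a truncated Hubbard–Stratonovich transformation.

The method needs a known, sharp zone boundary, and Theorem 6(iii) shows that a smooth pairwise response admits no polynomial rate. It also needs $\mathcal Y$ to be random given the habitat. If the habitat could depend on $\mathcal Y$, then $f$ could absorb the zones.

## 6 Appendix

### Proof of Theorem 1

For a unit vector $\theta$, let $P_\theta\varphi(v)=\int_{\theta^\perp}\varphi(u+v\theta)\,du$. Write $H^s$ for the $L^2$ Sobolev spaces. Let $B$ be the ball of radius $\sqrt d+1$ about the origin.

**Lemma 1:** Let $\varphi$ be measurable and complex valued, with $|\varphi|\le A\mathbf 1_B$.

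(i) $\int\|P_\theta\varphi\|^2_{H^{(d-1)/2}}\,d\theta\lesssim1$.

(ii) There is a function $\mathcal E$ on the sphere with $\int\mathcal E^2\,d\theta\lesssim1$ such that $\|P_\theta(\psi\varphi)\|_{H^{1/2}}\le\mathcal E(\theta)$ for every $\theta$ and every 1-Lipschitz $\psi$ vanishing outside $2B$.

In (ii), the weight $\psi$ may depend on $\theta$ in any way.

**Proof:** (i) The Fourier transform of $P_\theta\varphi$ is $\eta\mapsto\hat\varphi(\eta\theta)$. By polar coordinates, the integral is $\lesssim\|\varphi\|_1^2+\|\varphi\|_2^2$.

(ii) Use coordinates $(u,v)\in\theta^\perp\times\mathbb R$ and put $F=P_\theta(\psi\varphi)$. Then
$$F(v+s)-F(v)=\int\psi(u,v)\,[\varphi(u,v+s)-\varphi(u,v)]\,du+\int[\psi(u,v+s)-\psi(u,v)]\,\varphi(u,v+s)\,du.$$
Since $\|\psi(\cdot,v)\|_{H^1(\theta^\perp)}\lesssim1$, the first term is $\lesssim\|\varphi(\cdot,v+s)-\varphi(\cdot,v)\|_{H^{-1}(\theta^\perp)}$. The second is $\lesssim\min\{1,|s|\}\,\mathbf 1\{|v+s|\le C\}$.

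The squared $H^{1/2}$ norm of $F$ is comparable to $\|F\|_2^2+\iint|F(v+s)-F(v)|^2s^{-2}\,ds\,dv$. Plancherel's theorem and the identity $\int|e^{is\eta}-1|^2s^{-2}\,ds=2\pi|\eta|$ therefore give
$$\|F\|_{H^{1/2}}^2\le C+C\int|\hat\varphi(\xi)|^2\,\frac{|\xi\cdot\theta|}{1+|\xi|^2-(\xi\cdot\theta)^2}\,d\xi=:\mathcal E(\theta)^2.$$
The angle $\alpha$ between $\xi$ and a uniform $\theta$ has a bounded density, because $d\ge2$. Also
$$\int_0^\pi\frac{|\xi|\,|\cos\alpha|}{1+|\xi|^2\sin^2\alpha}\,d\alpha\le\pi.$$
Hence $\int\mathcal E^2\,d\theta\lesssim1+\|\varphi\|_2^2$. $\blacksquare$

We have $M=\Sigma_J$ with $J(\mathsf y)=\int_{W^-}f(x)K_h(x,\mathsf y)\,dx$. By (4), it suffices to show for each unit cube $Q$ that
$$\int_{y_1\in Q}J^2\,d\mathsf y\lesssim h^{d-1},\qquad\Bigl|\int_{y_1\in Q}J(\mathsf y)\,e^{-\int_{D(\mathsf y)}g}\prod_ig(y_i)\,d\mathsf y\Bigr|\lesssim h^{d/2}. \tag{7}$$
Translate so that $Q$ is centered at the origin. Then all points involved lie in $B$.

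*Step 1: separating the variables.* Let $\mathcal B\subset B^d$ be the set of bases $\mathsf y'=(y_1,\dots,y_d)$ with $y_1\in Q$ such that $\chi(\mathsf y-x)\ne0$ for some $x$ and $y_0$. These bases are uniformly nondegenerate, since $\chi$ has compact support in $\mathcal O$.

For a unit normal $\theta$ to the base, put $v=\theta\cdot(x-y_1)$ and $v_0=\theta\cdot(y_0-y_1)$. Then $b_0(x;\mathsf y)=v/v_0$. When $\chi(\mathsf y-x)\ne0$, both heights lie in a fixed interval $[c_0,1]\subset(0,\infty)$ for one normal, and both are negative for the other. Choose a smooth $\zeta$, compactly supported in $(0,\infty)$ and equal to 1 on $[c_0,1]$. For $\mathsf y'\in\mathcal B$ and $x,y_0\in B$,
$$K_h(x,\mathsf y)=\sum_\theta\chi(\mathsf y-x)\,\zeta(v)\,\zeta(v_0)\,\kappa_h\bigl(\log v-\log(tv_0)\bigr),$$
where the sum is over the two normals.

By Fourier inversion, $\chi(\mathsf y-x)$ is an integral, against a fixed finite measure, of products of characters in $x,y_0,\dots,y_d$. By Minkowski's inequality, it suffices to prove (7) uniformly for one such product and each normal, keeping the restrictions $\mathsf y'\in\mathcal B$ and $x,y_0\in B$.

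The factors in $y_1,\dots,y_d$ will be bounded in absolute value. Absorb the character in $x$ into $f\mathbf 1_{W^-\cap B}$, and the character in $y_0$ into $g\mathbf 1_B$. This gives functions $\varphi$ and $\varphi_0$ that satisfy the hypothesis of Lemma 1 and do not depend on $\mathsf y'$.

*Step 2: integrating over $x$.* Fix $\mathsf y'$ and $\theta$, and put
$$F(s)=e^s\zeta(e^s)\,P_\theta\varphi(\theta\cdot y_1+e^s),\qquad T_hF(s)=\int F(s')\,\kappa_h(s'-s)\,ds'.$$
The integral over $x$ equals $\zeta(v_0)\,T_hF(\log(tv_0))$. A smooth cutoff followed by a smooth change of variable is bounded on Sobolev spaces, so $\|F\|_{H^{(d-1)/2}}\lesssim\|P_\theta\varphi\|_{H^{(d-1)/2}}$. By (2) with $\sigma=(d-1)/2$,
$$\int_B|\zeta(v_0)\,T_hF(\log(tv_0))|^2\,dy_0\lesssim\|T_hF\|_2^2\lesssim h^{d-1}\|P_\theta\varphi\|^2_{H^{(d-1)/2}}. \tag{8}$$

*Step 3: integrating over $y_0$.* Put $\psi(y_0)=\zeta(v_0)\exp(-\int_{D(\mathsf y)}g)$. For $y_0\in2B$ with $v_0$ bounded away from zero, the circumcenter and circumradius are uniformly bounded and uniformly Lipschitz in $y_0$. Since $|\int_Dg-\int_{D'}g|\le A|D\triangle D'|$, the function $\psi$ is uniformly Lipschitz on $2B$. Multiply it by a Lipschitz cutoff that equals 1 on $B$ and vanishes outside $2B$.

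Put $F_0(s)=(e^s/t)\,P_\theta(\psi\varphi_0)(\theta\cdot y_1+e^s/t)$. It is supported in a fixed interval, and Lemma 1(ii) applied to $\varphi_0$ gives $\|F_0\|_{H^{1/2}}\lesssim\mathcal E(\theta)$. In the second part of (7), the integral over $x$ and $y_0$ equals $\int F_0\,T_hF\,ds$. By Plancherel's theorem, (2) with $\sigma=d/2$, and the Cauchy–Schwarz inequality,
$$\Bigl|\int F_0\,T_hF\,ds\Bigr|\lesssim h^{d/2}\|F_0\|_{H^{1/2}}\|F\|_{H^{(d-1)/2}}\lesssim h^{d/2}\,\mathcal E(\theta)\,\|P_\theta\varphi\|_{H^{(d-1)/2}}. \tag{9}$$

*Step 4: integrating over the base.* The right sides of (8) and (9) depend on $\mathsf y'$ only through $\theta$. Enlarge $\mathcal B$ to $B^d$. Lebesgue measure on $B^d$ is invariant under simultaneous rotations, so the pair of normals $\pm\theta$ is uniformly distributed. Lemma 1 and the Cauchy–Schwarz inequality now give (7). $\blacksquare$

### Proof of Theorem 4

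Both lower bound theorems use the standard reduction to two priors.

**Lemma 2:** Let $0<\beta\le\log A$. Put one prior on the nuisance parameters for $\rho=1$ and another for $\rho=e^\beta$. If the two resulting laws of $(\mathcal X,\mathcal Y)$ are at total variation distance below $1/2$, then $R\ge\beta/2$.

**Proof:** Suppose an estimator achieves some $r<\beta/2$. The event $|\hat\rho-1|\le r$ then has probability at least $3/4$ under the first law and at most $1/4$ under the second, a contradiction. $\blacksquare$

Write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. Total variation is at most $\mathsf H$. The quantity $\mathsf H^2$ is jointly convex, is subadditive over products, and does not increase under a Markov kernel. For Poisson processes with intensities $u$ and $u'$, it is at most $\int(\sqrt u-\sqrt{u'})^2$.

Take $g=1$ and write $N(x)=N(x,\mathcal Y)$. The set $\{N=1\}$ is the union of the convex corners $\Delta(\mathsf y)=\{x\in\operatorname{conv}\mathsf y:b_0(x;\mathsf y)>t\}$ of the ordered Delaunay simplices. We have $|\Delta(\mathsf y)\triangle(\Delta(\mathsf y)+z)|\lesssim|z|(\operatorname{diam}\mathsf y)^{d-1}$. Applying the Mecke equation and integrating first over translations gives
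$$P(N(x)\ne N(x+z))\lesssim|z|\int_{y_0=0}(\operatorname{diam}\mathsf y)^{d-1}e^{-c(\operatorname{diam}\mathsf y)^d}\,dy_1\cdots dy_d\lesssim|z|.$$

Cover $W$ by $O(m)$ unit lattice cubes and subdivide them dyadically. Let $N_j$ be the average of $N$ on cubes of side $2^{-j}$, and let $N_{-1}=0$. Let $d_Q$ be the value of $N_j-N_{j-1}$ on a cube $Q$ of level $j$. The last display implies
$$\mathbf E\int_W(N-N_j)^2\lesssim m2^{-j},\qquad\mathbf E\sum_{Q\text{ of level }j}d_Q^2\lesssim m2^{j(d-1)}.$$

Choose $j_*\ge0$ with $2^{j_*}\le\lambda^{1/d}<2^{j_*+1}$. Let the variables $\xi_Q$ be independent, with density $\cos^2(\pi s/2)$ on $[-1,1]$. The square root of this density is in $H^1$, so a shift by $s$ costs $\mathsf H^2\lesssim s^2$. For both values of $\rho$, use the prior $f=e^\Psi$, where
$$\Psi=\sum_{j=0}^{j_*}a_j\sum_{Q\text{ of level }j}\xi_Q\mathbf 1_Q,\qquad a_j=c\,2^{(j-j_*)/4},$$
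and $c$ is small enough that $|\Psi|\le\log A$.

Consider the three laws of $(\mathcal X,\mathcal Y)$ in which $\mathcal X$ has intensity $\lambda e^\Psi$, $\lambda e^{\Psi+\beta N_{j_*}}$ and $\lambda e^{\Psi+\beta N}$. The first and third are those of Lemma 2. Given $\mathcal Y$, the second arises from the first by shifting each $\xi_Q$ by $\beta d_Q/a_j$. So between the first two,
$$\mathsf H^2\lesssim\beta^2m\sum_{j\le j_*}2^{j(d-1)}2^{(j_*-j)/2}\lesssim\beta^2m2^{j_*(d-1)}.$$
Between the last two,
$$\mathsf H^2\lesssim\lambda\beta^2\,\mathbf E\int_W(N-N_{j_*})^2\lesssim\beta^2n2^{-j_*}.$$
Both bounds are $\lesssim\beta^2m^{1/d}n^{(d-1)/d}$. Apply Lemma 2 with $\beta$ a small multiple of $m^{-1/(2d)}n^{-(d-1)/(2d)}$. $\blacksquare$

### Proof of Theorem 5

Put
$$J(y,\mathcal Y)=\int_{W^-}f(x)\,\rho^{N(x,\mathcal Y)}\,k(x-y)\,dx,\qquad M=\frac1m\sum_{y\in\mathcal Y}J(y,\mathcal Y\setminus\{y\}),$$
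and define $M_1$ in the same way with $k\mathbf 1_Z$ in place of $k$. Then (3) holds.

For a unit lattice cube $Q$, let $\nu$ count the points of $\mathcal Y$ within distance $2L$ of $Q$. Within distance $L$ of $Q$ we have $\rho^N\le A^\nu$. Plancherel's theorem therefore gives $\int_QJ(y,\mathcal Y)^2dy\lesssim A^{2\nu}\|\hat k\|_\infty^2$. By the Cauchy–Schwarz inequality and the Mecke equation,
$$\mathbf E\Bigl(\sum_{y\in\mathcal Y\cap Q}J(y,\mathcal Y\setminus\{y\})\Bigr)^2\lesssim\mathbf E[(\nu+1)A^{2\nu}]\,\|\hat k\|_\infty^2\lesssim\|\hat k\|_\infty^2.$$
Only $O(m)$ cubes contribute, so $\mathbf EM^2\lesssim\|\hat k\|_\infty^2$.

The same bound applies to $k\mathbf 1_Z$, whose Fourier transform is bounded by 1. Distant cubes contribute independent terms, so $\mathbf{Var}\,M_1\lesssim1/m$. Since $\mathbf E\rho^{N(x,\mathcal Y)}\ge e^{-A|Z|}$, the Mecke equation gives $\mathbf EM_1\gtrsim1$. Finally, by the Cauchy–Schwarz inequality and the Mecke equation again,
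$$\mathbf E\,\mathbf{Var}[U_i\mid\mathcal Y]\lesssim\frac\lambda{n^2}\int_{W^-}\mathbf E\Bigl[\rho^{N(x,\mathcal Y)}\Bigl(\sum_y|k(x-y)|\Bigr)^2\Bigr]dx\lesssim\frac{\|k\|_2^2}n.$$
So Proposition 1 applies. It remains to choose $k$.

(i) It suffices to show that $\inf\|\hat k\|_\infty=0$ over admissible $k$. Otherwise, the Hahn–Banach theorem separates the convex set of these $\hat k$ from a ball about zero in $C_0(\mathbb R^d)$. This yields a finite complex measure $\mu$ and $c>0$ such that the continuous function $u=\operatorname{Re}\hat\mu$ satisfies $\int ku\ge c$ for all admissible $k$. Then $u=0$ almost everywhere on $B_L\setminus Z$, and $u\ge c$ almost everywhere on $Z$. By continuity, $\{0<u<c\}\cap B_L$ is nonempty and relatively open. It also has measure zero, which is impossible.

(ii) Translating $k$ does not change its norms, so assume that $0$ is interior to $Z$. Lebesgue measure has the polar form $d|Z|s^{d-1}\,ds\,\mu(dx)$ at the point $sx$, where $\mu$ is a probability measure with smooth density on $\partial Z$. Define
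$$k(sx)=\frac{\kappa_h(1-s)}{d|Z|s^{d-1}}\qquad(x\in\partial Z,\ s>0).$$
This $k$ is admissible, $\|k\|_2^2\lesssim1/h$, and $\hat k(\xi)=\int\kappa_h(1-s)\,\hat\mu(s\xi)\,ds$.

A smooth density on a compact hypersurface of nonvanishing Gaussian curvature has Fourier transform $O((1+|\xi|)^{-(d-1)/2})$ (Stein (1993), Chapter VIII, §3). This applies to $\hat\mu$ and to each of its derivatives. Taylor expansion in $s$ and the vanishing moments of $\kappa$ give
$$|\hat k(\xi)|\lesssim\min\{1,(h|\xi|)^{\lceil d/2\rceil}\}\,(1+|\xi|)^{-(d-1)/2}\le h^{(d-1)/2}.$$
Take $h=n^{-1/d}$.

(iii) Take $h=n^{-1/(2d)}$ and
$$k(x)=\prod_{i=1}^d\frac{\mathbf 1\{h<|x_i|<1\}}{x_i\log(1/h)}.$$
The integrals $\int_h^1s^{-1}\sin(\eta s)\,ds$ are uniformly bounded, so $\|\hat k\|_\infty\lesssim(\log n)^{-d}$. Also $n^{-1/2}\|k\|_2\lesssim n^{-1/4}$. $\blacksquare$

### Proof of Theorem 6

Let $\beta$ be $\delta$ times the right side of (6), where $\delta>0$ is a small constant. Put $\ell=\log A$, and let $W^+$ be $W$ enlarged by $L$ on each side. We construct a correlated habitat without interaction that imitates an uncorrelated habitat with $\rho=e^\beta$.

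*Step 1: two Gaussian laws.* Fix a smooth, even, compactly supported, positive definite function $\chi_0$ that is positive on the closure of $B_L$. Put $a_1=a/\chi_0$ on $B_L$ and $a_1=0$ elsewhere. This is $a$ times a fixed smooth function of compact support, so $\|a_1\|_*\lesssim\Lambda$. Let $V_1$ have Fourier transform $|\hat a_1|$, and put $V=\beta\chi_0V_1$.

The Hermitian matrix with diagonal entries $|\hat a_1|$ and off-diagonal entry $\hat a_1$ is nonnegative definite, so it is the spectral density of a stationary Gaussian pair. Multiplying all covariances by $\beta\chi_0$ preserves nonnegative definiteness. Hence there is a centered Gaussian pair $(\Psi,\Gamma)$ in which each field has covariance $V$, and
$$\mathbf{Cov}(\Psi(x),\Gamma(y))=\beta\,a(x-y).$$
Call its law $G_0$. Let $G_1$ be the law with the same marginals and independent components.

We have $|V|,|\beta a|\lesssim\beta\Lambda\le\delta/\log n$ and $V(0)-V(z)\lesssim\beta\Lambda n^2|z|^2$. By Dudley's entropy bound, the fields have continuous versions, and their supremum norms over $W^+$ satisfy
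$$\mathbf E\|\Psi\|_\infty=\mathbf E\|\Gamma\|_\infty\lesssim\sqrt{\beta\Lambda\log n}\le\sqrt\delta. \tag{10}$$

*Step 2: the priors.* Let $\Pi$ be the law of a unit Poisson process on $W^+$. For $i=0,1$, define the probability measure
$$\mathsf Q_i(d\Psi,d\Gamma,d\mathcal Y)\ \propto\ \mathbf 1\{\|\Gamma\|_\infty\le\ell\}\,\exp\Bigl(\sum_{y\in\mathcal Y}\Gamma(y)\Bigr)\,G_i(d\Psi,d\Gamma)\,\Pi(d\mathcal Y).$$
The normalizing constant is finite, and the law of $(\Gamma,\mathcal Y)$ is the same for both $i$. Given $(\Psi,\Gamma)$, the process $\mathcal Y$ is Poisson with intensity $e^\Gamma\in[1/A,A]$.

Set $(f,g)=(e^\Psi,e^\Gamma)$ on $W^+$ and $(1,1)$ elsewhere. Points of $\mathcal Y$ outside $W^+$ are then independent of the rest and can be ignored. Use $\mathsf Q_0$ with $\rho=1$ and $\mathsf Q_1$ with $\rho=e^\beta$. The bound on $f$ is imposed in Step 4.

*Step 3: conditioning on $\mathcal Y$.* Let $\Psi'$ be a centered Gaussian field with covariance $V$, independent of $\mathcal Y$. Under $\mathsf Q_1$, the pair $(\mathcal Y,\Psi)$ has exactly the law of $(\mathcal Y,\Psi')$.

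Tilting a Gaussian law by the exponential of a linear functional shifts its mean by the covariance with that functional. So under $\mathsf Q_0$, given $\mathcal Y$, the pair $(\Psi,\Gamma)$ has the law $G_0$ shifted by
$$\Bigl(\beta\sum_ya(\cdot-y),\ \sum_yV(\cdot-y)\Bigr)$$
and then conditioned on $\|\Gamma\|_\infty\le\ell$.

Let $\mathcal G$ be the event that no unit lattice cube contains more than $2\log n$ points of $\mathcal Y\cap W^+$. The intensity is at most $A$, so a Chernoff bound gives $P(\mathcal G^c)\lesssim m/n^2\le1/n$. On $\mathcal G$, both shifts and also $\beta\sum_yw(\cdot-y)$ are uniformly $O(\delta)$, because $a$, $V$ and $w$ have bounded supports. By (10) and Markov's inequality, the conditioning event then has probability $1-O(\sqrt\delta)$. Hence the $\mathsf Q_0$ law of $(\mathcal Y,\Psi)$ is within $O(\sqrt\delta+1/n)$ in total variation of the law of
$$\Bigl(\mathcal Y,\ \Psi'+\beta\sum_ya(\cdot-y)\Bigr).$$

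*Step 4: comparing the data.* Up to this error, the two models generate $\mathcal X$ from the intensities
$$\lambda\exp\Bigl(\Psi'+\beta\sum_ya(\cdot-y)\Bigr)\qquad\text{and}\qquad\lambda\exp\Bigl(\Psi'+\beta\sum_yw(\cdot-y)\Bigr).$$
The event $\mathcal G\cap\{\|\Psi'\|_\infty\le\ell/2\}$ has probability $1-O(\sqrt\delta+1/n)$. On it, the conditional squared Hellinger distance is $\lesssim\lambda\beta^2\int_W\bigl(\sum_y(w-a)(x-y)\bigr)^2dx$. The mean of this bound is
$$\lesssim n\beta^2\bigl(\|w-a\|_2^2+\|w-a\|_1^2\bigr)\lesssim n\beta^2\|w-a\|_2^2\le\delta^2.$$

By Step 3 and (10), $\|\Psi\|_\infty\le\ell$ with probability $1-O(\sqrt\delta+1/n)$ under both priors. Conditioning on this event gives priors supported on habitats. The two laws of the data remain within $O(\sqrt\delta+1/n)$ in total variation. For small $\delta$, Lemma 2 gives (6).

*Step 5: the three cases.*

(i) Finite perimeter means $\|w(\cdot+z)-w\|_2^2\lesssim|z|$. Averaging Plancherel's identity over $|z|\le2^{-j}$ gives $\int_{|\xi|\ge2^j}|\hat w|^2\lesssim2^{-j}$. By the Cauchy–Schwarz inequality,
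$$\int_{2^j\le|\xi|<2^{j+1}}|\hat w|\lesssim2^{j(d-1)/2}.$$
Let $a$ be the convolution of $w$ with a smooth, compactly supported mollifier at scale $1/\tau$, where $1\le\tau\le n$. The transform of the mollifier decays rapidly beyond $|\xi|=\tau$. So $\|a\|_*\lesssim\tau^{(d-1)/2}$ and $\|w-a\|_2^2\lesssim1/\tau$. Take $\tau^d=n/(\log n)^2$.

(ii) Write $w(x)=\prod_{i=1}^p\mathbf 1_{I_i}(\theta_i\cdot x)$ with bounded intervals $I_i$. Obtain $a$ by mollifying each $\mathbf 1_{I_i}$ at scale $1/n$. The Fourier transform of each factor is a measure on a line, with mass $O(\log n)$ against the weight $(1+|\xi|/n)^2$. Hence $\|a\|_*\lesssim(\log n)^p$, while $\|w-a\|_2^2\lesssim1/n$.

(iii) Take $a=w$. $\blacksquare$
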